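\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Predict}{\textsc{Predict}}
\newcommand{\Limit}{\textsc{Limit}}
\newcommand{\cp}{\mathit{copy}}

\title{Predicting Cascades in Complex Networks:\\ A Moment Closure Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in the design of languages for network cascades is which local rules allow the outcome to be computed efficiently. We answer it for exact probabilistic prediction in the following setting. Fix a finite set of states, a query about the state of one node, and any finite set of rules with rational probabilities, fixed arities and fixed delays. The input is a network whose nodes may choose rules and neighbors at random, and which may contain stubborn nodes of uncertain state. If the moment equations for the query close at a bounded order on all networks, then its expected value, at a time given in unary or in the long run, is computable in polynomial time. We prove that in every other case both problems are \#P-hard, and that it is decidable which case holds. An analogous dichotomy holds for long-run outcomes in continuous time. The main step is a gap theorem: the order of the correlations on which the outcome depends is either bounded or, in the worst case, linear in the number of nodes. We also show that finite closure orders have no primitive recursive bound, and that the union of two tractable rule sets can be \#P-hard.
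\end{abstract}

\section{Introduction and Related Work}

A rumor competing with its correction, an infection that returns after recovery, and genes passed down a pedigree can all be modeled in one way: the nodes of a network carry states, and local rules say how these states change. Shakarian, Simari and Callahan~\cite{SSC} set the goal of making a language for such cascades as expressive as it can be while its outcomes remain tractable. Their language, \textsf{MANCaLog}, achieves polynomial time by representing uncertainty with intervals that are propagated deterministically. When uncertainty means probability, the answer depends on the rules. The voter model is easy~\cite{EDS,Yildiz}, whereas the independent cascade and linear threshold models are \#P-hard~\cite{CWW,CYZ}.

The voter model is easy because its \emph{moment equations close}. In a general cascade, the law of one node depends on the earlier joint law of a few nodes, which depends on the joint law of still more nodes, and so on. If this growth stops at a fixed order, then polynomially many linear equations describe the outcome. If it does not, one algorithm has failed, but others might succeed. The order might also grow so slowly that the problem is neither polynomial nor \#P-hard.

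In this paper we rule out both possibilities, for every finite rule set over every finite state set, in the model outlined in Section~\ref{sec:criteria}. \emph{Either the moment equations close at a bounded order, or exact prediction is \#P-hard} (Theorem~\ref{thm:main}). In the second case, under the counting exponential time hypothesis (\#ETH), no algorithm is subexponential in the number of nodes, so that solving the full Markov chain is optimal up to the constant in the exponent. The closure order can be computed from the rules. The proof rests on a gap theorem (Theorem~\ref{thm:gap}), which says that any unbounded growth of correlations can be turned into linear growth by repeating finitely many gadgets.

\subsection{Design Criteria}
\label{sec:criteria}

Our model gives a probabilistic reading to the seven criteria of~\cite{SSC}. (i)~A state may encode several labels, and the network specifies which rules and neighbors a node uses, and with what weights. (ii)~Time is explicit. (iii)~Rules may look several steps back. (iv)~Initial states and rules may be random. (v)~Any finite number of processes may compete, and (vi)~no monotonicity is assumed. The question is then which rule sets satisfy (vii), tractability.

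Three restrictions should be kept in mind. First, the results concern exact values; at a time given in unary, simulation always gives an additive approximation. Second, one application of a rule reads a bounded number of neighbors and changes one node, although degrees are unbounded. Third, the hardness proof uses nodes that choose among neighbors at random, and stubborn nodes whose state is drawn once and then kept. Section~\ref{sec:apps} discusses this last point. The interval semantics of \textsf{MANCaLog} is not affected by our lower bounds.

\subsection{Related Work}

Closure for the voter model follows from its duality with coalescing random walks~\cite{HL}. Other exactly closed systems include the recursions for identity coefficients in pedigrees~\cite{Karigl} and families of reaction--diffusion processes~\cite{Schutz}. Moment closure is more often used as an approximation; see~\cite{Kuehn}. For epidemic models, its exactness has been studied as a function of the network~\cite{SW} or of the degree distribution~\cite{KKR}. We instead let the network be arbitrary and classify the rules. That closure yields an algorithm is the familiar half of our theorem. The converse and the decidability of closure are, to our knowledge, new.

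On the complexity side, Cozman and Mau\'a~\cite{CM} study inference in Bayesian networks as a function of the specification language, and Ascone et al.~\cite{AMR} give dichotomies for bootstrap percolation. Cai and Chen~\cite{CC} classify all weighted counting constraint satisfaction problems. Their theorem does not settle prediction, because constraints can be attached to variables in ways that no cascade allows. For instance, the table for copying one of two random neighbors is \#P-hard as a constraint, by~\cite{DGJ}, yet it defines the voter model. Table~\ref{tab:rw} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}\hline
Work & Rules & Quantity & Result\\ \hline
\cite{SSC} & \textsf{MANCaLog} programs & interval bounds & polynomial time\\
\cite{EDS,Yildiz} & voter model & expected outcome & polynomial time\\
\cite{CWW,CYZ} & cascade and threshold models & expected outcome & \#P-hard\\
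\cite{CC} & any finite set of constraints & partition function & dichotomy\\
This paper & any finite set of rules & expected outcome & decidable dichotomy\\ \hline
\end{tabular}
\caption{Results on computing outcomes exactly.}
\label{tab:rw}
\end{table}

Two earlier ideas underlie the gap theorem. Karp and Miller~\cite{KM} showed that an unbounded Petri net has a firing sequence that reproduces a marking with tokens to spare. We need a version for linear combinations of markings, in which terms can cancel. We derive it from a chain condition that is a dual form of a noetherianity theorem of Sam and Snowden~\cite{SS}.

\medskip
Section~\ref{sec:lang} defines the model and the closure order. Section~\ref{sec:main} proves the gap theorem and the dichotomy. Section~\ref{sec:apps} applies them to language design, and Section~\ref{sec:conc} lists open questions.

\section{A Language of Probabilistic Cascades: Syntax and Semantics}
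\label{sec:lang}

Throughout, $S$ is a finite set of states, one of which is named $0$.

\begin{definition}[Rule and Query]
A \emph{rule} of arity $k$ is a tuple $r=(\kappa;\delta_1,\dots,\delta_k)$, where $\kappa$ maps $S^k$ to probability distributions on $S$ with rational values, and the \emph{delays} $\delta_j$ are positive integers. A \emph{rule set} $\Gamma$ is a finite set of rules, and $\Delta\ge1$ is a bound on its delays. A \emph{query} is a function $f:S\to\Q$.
\end{definition}

The indicator of a set of states is a typical query.

\begin{example}
\label{ex:run}
The rule $\cp$ has arity one and delay one, and returns its argument. For a running example, let $S=\{-1,0,1\}$, meaning opposed, silent and in favor. Given $(x,y,z)$, the rule $\sigma_{\delta_1\delta_2\delta_3}$, with the indicated delays, stays silent with probability $(1-xyz)/2$ and otherwise takes a side by a fair coin. Its result has mean $0$ and second moment $(1+xyz)/2$. The query $f(x)=x^2$ asks whether a node takes a side.
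\end{example}

\begin{definition}[Network]
A \emph{network} over $\Gamma$ has finitely many nodes, each a \emph{source} or a \emph{follower}. A source has a rational distribution on $S$. A follower has rational distributions for its states at times $1-\Delta,\dots,0$, and a list of \emph{options} with positive rational weights that sum to one. An option consists of a rule of $\Gamma$ and a node for each argument of that rule.

A network is \emph{plain} if it is acyclic, every follower uses a single rule, and the arguments of this rule are chosen uniformly and independently from given sets of eligible neighbors, one set per argument.
\end{definition}

\medskip\noindent
\textbf{Semantics.} The states of the sources and the initial states of the followers are drawn independently. A source keeps its state at all times. At each time $t\ge1$, independently of the others, each follower $v$ picks an option according to the weights. If the option has rule $(\kappa;\delta_1,\dots,\delta_k)$ and nodes $u_1,\dots,u_k$, then $v$ draws its state $X_v(t)$ from
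\[
\kappa\big(X_{u_1}(t-\delta_1),\dots,X_{u_k}(t-\delta_k)\big).
\]

The \emph{configuration} $\xi_t$ lists the states of the sources and the last $\Delta$ states of each follower. It is a Markov chain. We write $(PF)(\xi)=\E[F(\xi_{t+1})\mid \xi_t=\xi]$ and $f_v(\xi_t)=f(X_v(t))$.

\begin{definition}[Prediction]
Given a network, a node $v$ and a time $t$ in unary, $\Predict(\Gamma,f)$ asks for $\E f(X_v(t))$. Given a network and a node $v$, $\Limit(\Gamma,f)$ asks for $\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E f(X_v(t))$.
\end{definition}

We now make closure precise.

\begin{definition}[Degree]
A \emph{monomial} with \emph{support} $I$ is a product of indicators $\prod_{i\in I}[x_i=s_i]$ with all $s_i\neq0$. The monomials form a basis of the functions $F:S^n\to\Q$. The \emph{degree} of $F$ is the largest size of the support of a monomial with nonzero coefficient in $F$; constants have degree $0$.
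\end{definition}

Equivalently, $\deg F\le d$ if and only if $F$ is a sum of functions of at most $d$ variables each. In particular, identifying variables never increases the degree. Define
\[
D_{i,0}F=F|_{x_i=0},\qquad D_{i,s}F=F|_{x_i=s}-F|_{x_i=0}\quad(s\ne0).
\]
The coefficient of the monomial above is obtained by applying $D_{i,s_i}$ for every $i\in I$ and $D_{i,0}$ for every $i\notin I$.

\begin{definition}[Circuit and Closure Order]
A \emph{circuit} $C$ over $\Gamma$ is a finite set of \emph{inputs} and \emph{gates}, one of which is the \emph{output}. Each gate has a rule, a nonnegative integer \emph{depth}, and a wire for each argument. The $j$th wire leads to an input or to a gate whose depth is larger by exactly $\delta_j$. An output gate has depth $0$. Given states $x$ of the inputs, the gates draw their states by their rules, deepest first and with independent randomness. Let $F_C(x)$ be the expected value of $f$ at the output. The \emph{closure order} is
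\[
\ord(\Gamma,f)=\sup_C\ \deg F_C .
\]
\end{definition}

\begin{lemma}
\label{lem:closure}
For every $d\ge0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\ord(\Gamma,f)\le d$.
\item[(b)] On every network, $\deg P^tf_v\le d$ for all $v$ and $t$.
\item[(c)] On every network and for all $v$ and $t$, if $\xi_0$ may have an arbitrary law, then $\E f(X_v(t))$ is determined by the marginals of that law on sets of at most $d$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the options picked at times $1,\dots,t$. This gives a circuit with a gate of depth $t-t'$ for each follower and each time $1\le t'\le t$, whose inputs are the coordinates of $\xi_0$. Hence $P^tf_v$ is an average of functions $F_C$, and (a) implies (b).

Conversely, turn a circuit $C$ into a network by making each input a source and each gate a follower with one option. Let $v$ be the output and let $t$ exceed all depths. If each gate of depth $h$ is observed at time $t-h$, the observed states have the same joint law as in $C$. Thus $P^tf_v=F_C$, and (b) implies (a).

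Clearly (b) implies (c). If $\deg P^tf_v>d$, some signed measure annihilates all functions of degree at most $d$ but not $P^tf_v$. Adding a small multiple of it to the uniform law refutes (c).
\end{proof}

By (b), finite order means that $f_v$ lies in a $P$-invariant space of moments of bounded order. By (c), nonlinear closure schemes achieve nothing more if they must be exact for all initial laws.

\begin{example}
\label{ex:delay}
The rule set $\{\cp\}$ defines the voter model, and has order at most $1$ for every query.

For $\{\sigma_{123}\}$ and $f(x)=x^2$, an output gate with arguments $x,y,z$ gives $F_C=(1+\E[xyz])/2$. Those of $x,y,z$ that are gates have distinct depths. If there are any, the shallowest has conditional mean $0$ given all deeper gates, so $\E[xyz]=0$. Hence the order is $3$. Every query is a combination of $1$, $x$ and $x^2$, so every query has order at most $3$.

For $\{\sigma_{111}\}$, let the gate $g_i$ read $(g_{i+1},g_{i+1},z_i)$ for $0\le i<N$, where $g_N$ and the $z_i$ are inputs. Then $\E g_i^2=(1+z_i\,\E g_{i+1}^2)/2$, so $F_C$ has degree $N+1$. Changing the delays has made the order infinite.
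\end{example}

\section{Closure, Pumping, and the Complexity of Prediction}
\label{sec:main}

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $\Gamma$ be a rule set and $f$ a query.
\begin{enumerate}
\item If $\ord(\Gamma,f)<\infty$, then $\Predict(\Gamma,f)$ and $\Limit(\Gamma,f)$ are solvable in polynomial time.
\item If $\ord(\Gamma,f)=\infty$, then both are \#P-hard under polynomial-time Turing reductions, even on plain networks. Unless \#ETH fails, neither is solvable on $n$-node networks in time $2^{o(n)}$ times a polynomial in the input length.
\item There is an algorithm that, given $S$, $\Gamma$ and $f$, computes $\ord(\Gamma,f)\in\mathbb{N}\cup\{\infty\}$.
\end{enumerate}
\end{theorem}

Infinite order means only that circuits of large degree exist. A reduction needs them to be small and easy to find, which is the content of the next theorem. The \emph{size} of a circuit is its number of gates and inputs.

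\begin{theorem}[Gap]
\label{thm:gap}
If $\ord(\Gamma,f)=\infty$, then for every $N$ one can construct, in time polynomial in $N$, a circuit $C$ of size $O(N)$ and a monomial of degree at least $N$ with nonzero coefficient in $F_C$.
\end{theorem}

Subtracting a constant from $f$ affects neither theorem, and constant queries are trivial. In this section we therefore assume that $f(0)=0$ and $f\ne0$.

\subsection{The Tractable Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $d=\ord(\Gamma,f)$. There are polynomially many monomials $m$ of degree at most $d$ in the coordinates of the configuration. To compute $Pm$, keep the factors that concern sources, shift those that concern older states, and replace each factor that concerns the newest state of a follower by its conditional probability, which is a sum over options. This is a product of at most $d$ sums, and it can be expanded in polynomial time.

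Let $A$ be the matrix obtained by discarding from each $Pm$ the monomials of degree above $d$. Lemma~\ref{lem:closure}(b) gives $P^tf_v=A^tf_v$ by induction on $t$. The initial expectation of a monomial is a product of given probabilities. This solves \Predict.

For \Limit, compute a basis of $K=\operatorname{span}\{A^tf_v:t\ge0\}$, on which $A=P$. The averages $\frac1T\sum_{t\le T}P^t$ fix the kernel of $P-1$. They tend to zero on its image, because $P$ does not increase the maximum norm. Hence $K$ is the direct sum of the kernel and the image of $(A-1)|_K$, and the averages of $P^tf_v$ converge to the component of $f_v$ in the kernel. Gaussian elimination finds this component in polynomial time.
\end{proof}

\subsection{Pumping in Linear Systems}

This subsection does not involve networks. Let $\Sigma$ be a finite alphabet, and let $W_n$ be the rational vector space with basis $\Sigma^n$. For $1\le i\le n$ and $a\in\Sigma$, the \emph{deletion} of $a$ at position $i$ is the linear map $W_n\to W_{n-1}$ that removes the $i$th letter of a word if this letter is $a$, and sends all other words to zero. A family $M=(M_n)_{n\ge0}$ of subspaces $M_n\subseteq W_n$ is \emph{hereditary} if all deletions map $M_n$ into $M_{n-1}$.

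The first lemma is proved by the Gr\"obner argument of~\cite{SS}, in dual form.

\begin{lemma}
\label{lem:dcc}
There is no infinite strictly descending chain of hereditary families.
\end{lemma}

\begin{proof}
Order each $\Sigma^n$ lexicographically. The \emph{leading word} of a nonzero vector is the largest word with nonzero coefficient. Let $L(M)$ be the set of leading words of vectors in $M$. Since $\dim M_n=|L(M)\cap\Sigma^n|$, a strict inclusion of families gives a strict inclusion of these sets.

Let $w$ be the leading word of $\varphi$. Removing position $i$ is injective and preserves the order on the words whose $i$th letter is $w_i$. So deleting $w_i$ at position $i$ from $\varphi$ gives a vector whose leading word is $w$ without its $i$th letter. Thus $L(M)$ is closed under subsequences when $M$ is hereditary.

Given a chain $M^1\supsetneq M^2\supsetneq\cdots$, pick $w^j\in L(M^j)\setminus L(M^{j+1})$. Higman's lemma~\cite{Higman} states that every infinite sequence of words over a finite alphabet has $i<j$ with $w^i$ a subsequence of $w^j$. Then $w^i\in L(M^j)\subseteq L(M^{i+1})$, a contradiction.
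\end{proof}

\begin{definition}[Linear System]
A \emph{linear system} specifies, for each $n$, finitely many \emph{moves}, each a linear map from $W_n$ to some $W_{n'}$. All deletions are moves. A \emph{run} is a composable finite sequence of moves, and its \emph{weight} is its number of deletions. The \emph{height} $h(\varphi)$ of $\varphi\in W_n$ is the supremum of the weights of the runs $\rho$ with $\rho\varphi\neq0$, and $h(0)=0$.
\end{definition}

Moves do not increase height, and the height of a linear combination is at most the largest height of its terms. A nonzero vector of $W_n$ has height at least $n$, since the letters of one of its words can be deleted in turn.

\begin{definition}[Pump]
A \emph{pump} for $\varphi$ consists of a run $\rho_0$, runs $\rho_1,\dots,\rho_q$ of positive weight, and rationals $\alpha_1,\dots,\alpha_q$, such that $\psi=\rho_0\varphi$ is nonzero and
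\[
\psi=\alpha_1\rho_1\psi+\dots+\alpha_q\rho_q\psi .
\]
\end{definition}

\begin{lemma}
\label{lem:pump}
Every vector of infinite height has a pump.
\end{lemma}

\begin{proof}
Let $h(\varphi)=\infty$. For a vector $\psi$, let $\langle\psi\rangle$ be the family spanned by the vectors $\rho\psi$ over all runs $\rho$, including the empty run. It is hereditary. By Lemma~\ref{lem:dcc}, among the vectors $\psi=\rho_0\varphi$ of infinite height we can choose one for which $M=\langle\psi\rangle$ is minimal.

We claim that $h(\rho\psi)=\infty$ for some run $\rho$ of positive weight. Given the claim, minimality yields $\langle\rho\psi\rangle=M$. So $\psi$ is a linear combination of vectors $\rho'\rho\psi$, and this is a pump.

Suppose that the claim fails. Let $B_n$ be the subspace of vectors of finite height in $M_n$. Then every deletion maps $M_n$ into $B_{n-1}$. For each $j$, consider the family that equals $B_n$ for $n<j$ and $M_n$ for $n\ge j$. These families are hereditary and descend with $j$. By Lemma~\ref{lem:dcc}, $M_n=B_n$ for all large $n$.

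Choose a basis $E_n$ of a complement of $B_n$ in $M_n$. The union $E$ of these bases is finite. Decompose $\psi$, and each vector $me$ with $e\in E$ and $m$ an applicable move, as an element of some $\operatorname{span}E_n$ plus a remainder in $B_n$. There are finitely many remainders, so their heights have a finite maximum $H$.

By induction on the number of moves, every $\rho\psi$ is the sum of an element of some $\operatorname{span}E_n$ and a vector of height at most $H$. If $m$ is a deletion and $e\in E$, then $me$ equals its own remainder. Hence $h(m\rho\psi)\le H$ for every run $\rho$ and every deletion $m$. Splitting a run at its first deletion now gives $h(\psi)\le H+1$, a contradiction.
\end{proof}

\subsection{From Circuits to Linear Systems}

We build a circuit from its output downward. At each stage there is a list of open variables, and each has a \emph{lag} in $\Lambda=\{0,\dots,\Delta-1,\infty\}$. The lag says how far below the current depth the variable lies, with $\infty$ reserved for inputs. A \emph{frame} is a tuple $u\in\Lambda^n$, and $U_u$ is the space of functions $S^n\to\Q$ of its variables.

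\begin{definition}[Elementary Operations]
There are three kinds of linear maps between the spaces $U_u$.
\begin{itemize}
\item An \emph{expansion} assigns a rule to every variable of lag $0$. The new frame consists, in any order, of the other variables, with finite lags decreased by one, and of new variables. Each argument of an assigned rule, with delay $\delta$ say, is wired to a variable of the new frame with lag $\delta-1$ or $\infty$. Every new variable receives a wire. The map averages over independent draws of the variables that were assigned rules.
\item An \emph{extraction} $D_{i,s}$ removes variable $i$ from the frame. It is \emph{proper} if $s\neq0$.
\item A \emph{reset} $Z_i$ substitutes $0$ for variable $i$ and leaves the frame unchanged.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:elem}
Consider a sequence of elementary operations from the frame $(0)$ to the empty frame, with $N$ proper extractions. Applied to $f$, it yields the coefficient of a monomial of degree $N$ in $F_C$ for some circuit $C$. Both can be read off from the sequence, and the size of $C$ is at most one plus the number of new variables and resets.
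\end{lemma}

\begin{proof}
The initial variable is the output. The $(h+1)$st expansion turns the variables of lag $0$ into gates of depth $h$. An extraction declares its variable an input. A reset declares its variable an input, to be evaluated at $0$, and puts a fresh, so far unread, variable of the same lag in its place. The condition on lags gives every wire between gates the required difference in depth.

No later operation involves a variable that has been declared an input. So all extractions and evaluations at $0$ can be postponed to the end. The expansions then compute $F_C$, and the postponed maps extract the coefficient of $\prod[x_i=s_i]$, the product being over the proper extractions.
\end{proof}

We now define a linear system over $\Sigma=\Lambda\times(S\setminus\{0\})$. Identify the word $(\ell_1,s_1)\cdots(\ell_n,s_n)$ with the monomial $\prod_{i=1}^n[x_i=s_i]$ in the frame $(\ell_1,\dots,\ell_n)$. Since $f(0)=0$, the query is a vector of $W_1$, in the frame $(0)$.

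Besides the deletions, there is one move for each expansion $G:U_u\to U_{u'}$ and each set $I$ of variables of $u'$. On the words in frame $u$, it applies $G$, keeps the monomials with support exactly $I$, and drops the other variables from the frame. It sends the words in other frames to zero. There are finitely many moves for each $n$. On the words in frame $u$, this move equals
\[
\prod_{i\notin I}D_{i,0}\ \prod_{i\in I}(1-Z_i)\ G .
\]
On the words in a given frame, a deletion is either zero or a proper extraction. We have thus shown the following.

\begin{quote}
$(*)$ If $\varphi$ lies in a single frame and $\rho\varphi\ne0$, then $\rho\varphi$ lies in a single frame. On the words in the frame of $\varphi$, the run $\rho$ is a linear combination of sequences of elementary operations between these two frames, each with as many proper extractions as the weight of $\rho$.
\end{quote}

\begin{lemma}
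\label{lem:length}
$\ord(\Gamma,f)$ is the supremum of the $n$ for which some run takes $f$ to a nonzero vector of $W_n$.
\end{lemma}

\begin{proof}
If $0\ne\rho f\in W_n$, then $n$ further deletions produce a nonzero number. By $(*)$, so does some sequence of elementary operations with at least $n$ proper extractions. Lemma~\ref{lem:elem} gives $\ord(\Gamma,f)\ge n$.

Conversely, let $F_C$ contain a monomial with support $I$. If the output is an input, then $|I|=1$ and the empty run suffices. Otherwise let $H$ be the largest depth, and let $G_h$ average over the gates of depth $h$, so that $F_C=G_H\cdots G_0f$. Let $\Pi_J$ keep the monomials with support exactly $J$, where $J$ is a set of gates and inputs. Since $\sum_J\Pi_J$ is the identity and $\Pi_IF_C\ne0$, there are sets $I_1,\dots,I_H$ and $I_{H+1}=I$ with
\[
\Pi_{I_{H+1}}G_H\cdots\Pi_{I_2}G_1\,\Pi_{I_1}G_0\,f\ne0 .
\]
Let $I_0$ consist of the output. The gates in $I_h$ have depths between $h$ and $h+\Delta-1$. Give each of them its depth minus $h$ as its lag, and give the inputs lag $\infty$. On monomials with support $I_h$, the map $\Pi_{I_{h+1}}G_h$ is then a move. So the displayed product is a run that ends in a nonzero vector of $W_{|I|}$.
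\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:length}, $f$ has infinite height, so it has a pump by Lemma~\ref{lem:pump}. The rest of the proof uses only this pump.

Let $u$ be the frame of $\psi=\rho_0f$. Discard the terms $\rho_i\psi$ that are zero or lie in another frame; the equation for $\psi$ remains true. By $(*)$ we can write
\[
\psi=\sum_j\gamma_j\,e_jf,\qquad J\psi=\psi,\qquad J=\sum_i\beta_i\,c_i .
\]
Here the sums are finite, the $e_j$ are sequences of elementary operations from $(0)$ to $u$, and the $c_i$ are sequences from $u$ to $u$ that each contain a proper extraction. These data do not depend on $N$.

Since $J^N\psi\neq0$, there is a $j$ with $J^Ne_jf\ne0$. Expanding one factor $J$ gives an $i_1$ with $J^{N-1}c_{i_1}e_jf\ne0$. Continuing in this way, we reach $c_{i_N}\cdots c_{i_1}e_jf\ne0$. Each choice is made by multiplying $O(N)$ fixed rational matrices, which takes polynomial time. Finally, extract the variables of $u$ according to a monomial with nonzero coefficient. Lemma~\ref{lem:elem} turns the whole sequence into the required circuit and monomial.
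\end{proof}

\begin{example}
For $\{\sigma_{111}\}$ and $f(x)=x^2$, expand $x$ with arguments $(y,y,z)$, where $y$ has lag $0$, and keep the support $\{y,z\}$. This gives $y^2z/2$. Deleting the letter for $z=1$ leaves $y^2/2$. This run $\rho$ has weight one and satisfies $f=2\rho f$, so it gives a pump.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Run two searches in parallel. The first computes, for $j=0,1,\dots$, the span of the vectors $\rho f$ over runs with at most $j$ moves. If the span is the same for $j$ and $j+1$, it is closed under all moves, and Lemma~\ref{lem:length} gives the order. When the order is finite, all these spans lie in one space of finite dimension, so this search halts.

The second search enumerates tuples of runs and tests, by solving a linear system, whether they give a pump. A pump implies infinite order by the preceding proof. When the order is infinite, a pump exists by Lemmas~\ref{lem:length} and~\ref{lem:pump}.
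\end{proof}

\subsection{The Hard Case}

We reduce from the permanent of $N\times N$ matrices with entries in $\{0,1\}$. This problem is \#P-hard~\cite{Valiant}, and it has no algorithm with running time $2^{o(N)}$ unless \#ETH fails~\cite{Curticapean}.

In a \emph{randomized circuit}, the inputs have independent rational distributions, and a wire may lead to a uniformly random member of a given set of inputs, independently of the other wires. Its \emph{outcome} is the expected value of $f$ at the output.

\begin{lemma}
\label{lem:perm}
Suppose that circuits as in Theorem~\ref{thm:gap} can be constructed. Then the permanent of an $N\times N$ zero--one matrix can be computed in polynomial time with an oracle for the outcomes of randomized circuits of size $O(N)$.
\end{lemma}

\begin{proof}
A \emph{test} is a circuit in which each input either is fixed to a state or is \emph{marked} with a state $s\ne0$. A marked input is \emph{on} in state $s$ and \emph{off} in state $0$. If $I$ is the set of marked inputs, the \emph{value} of the test is
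\[
\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,F_C(\text{exactly the inputs in $I'$ are on}).
\]
Let each marked input be on with probability $p$. The outcome is then a polynomial in $p$ of degree at most $|I|$, and the value is its coefficient of $p^{|I|}$. So the value can be found by interpolation from $|I|+1$ oracle calls.

Construct a circuit with a monomial of degree at least $N|S|$ and nonzero coefficient. Mark the inputs as in this monomial and fix the others to $0$. This test has size $O(N)$ and nonzero value.

Next we arrange that each marked input receives exactly one wire. Suppose that an input $y$, marked with $s$, receives wires $1,\dots,q$. For each $j\le q$, form a test in which the wires before $j$ lead to an input fixed to $s$, wire $j$ leads to $y$, and the wires after $j$ lead to an input fixed to $0$. The values of these $q$ tests telescope to the value of the original test. One of them is therefore nonzero, and the oracle finds it. Treat the marked inputs in turn. One fixed input per state suffices, so the size remains $O(N)$. Let $c\ne0$ be the final value.

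There are $N$ inputs $y_1,\dots,y_N$ marked with the same state. Let $Y$ be the given matrix, with row sums $d_1,\dots,d_N$, which we may assume to be positive. Redirect the wire that led to $y_i$ to a uniformly random member of $\{y_j:Y_{ij}=1\}$. Each map $\pi$ with $Y_{i,\pi(i)}=1$ for all $i$ is then chosen with probability $1/(d_1\cdots d_N)$.

If $\pi$ is not a bijection, some $y_j$ is not read, and the outcome given $\pi$ has degree less than $|I|$ in $p$. If $\pi$ is a bijection, it only permutes identically distributed inputs, and the coefficient of $p^{|I|}$ is $c$. The coefficient of $p^{|I|}$ in the outcome of the randomized circuit is therefore
\[
\frac{c\,\per Y}{d_1\cdots d_N}.
\]
One more interpolation yields $\per Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The construction in Lemma~\ref{lem:closure} turns a randomized circuit of size $n$ into a plain network with $n$ nodes. In this network, $\E f(X_v(t))$ equals the outcome of the circuit for every $t$ above the largest depth. That depth is $O(N)$ for the circuits constructed above. So either \Predict\ or \Limit\ can serve as the oracle in Lemma~\ref{lem:perm}. The reduction makes polynomially many calls, each with $O(N)$ nodes, and both lower bounds follow.
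\end{proof}

\subsection{Continuous Time}

Many cascade models are asynchronous. In a \emph{continuous-time network}, delays are ignored, and the options have arbitrary positive rational rates, written in binary. Each option fires at the times of an independent Poisson process, and then redraws the state of its follower from the current states of its arguments. Let $\Gamma^\circ$ consist of $\cp$ and the rules of $\Gamma$ with all delays set to one.

\begin{theorem}
\label{thm:ct}
On continuous-time networks over $\Gamma$, the limit $\lim_{t\to\infty}\E f(X_v(t))$ is computable in polynomial time if $\ord(\Gamma^\circ,f)<\infty$, and is \#P-hard to compute otherwise.
\end{theorem}

\begin{proof}
An \emph{untimed circuit} over $\Gamma$ is an acyclic circuit with no condition on depths. Inserting copy gates turns it into a circuit over $\Gamma^\circ$ with the same function, and contracting copy gates does the reverse. So $\ord(\Gamma^\circ,f)$ is the supremum of the degrees of untimed circuits.

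Suppose that this order is finite. Consider the discrete chain that fires one option per step, chosen with probability proportional to its rate. It has the same long-run averages as the continuous-time chain. For its transition operator $P$, each $P^tf_v$ is an average of functions of untimed circuits, and so has bounded degree. The image under $P$ of a monomial of bounded degree is computable in polynomial time. The algorithm for \Limit\ therefore applies.

Suppose that the order is infinite. Apply Theorem~\ref{thm:gap} to $\Gamma^\circ$ and contract the copy gates. The proof of Lemma~\ref{lem:perm} does not use depths, so it suffices to compute the outcome of an untimed randomized circuit over $\Gamma$. Number its gates $g_1,\dots,g_n$ so that every wire between gates leads to a larger index. Make the inputs sources, and give $g_i$ total rate $R^{-i}$, divided equally among its options.

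As $t\to\infty$, the times elapsed since the last updates of the gates tend to independent exponential variables. That of $g_i$ exceeds that of $g_{i+1}$ with probability $1/(R+1)$. So with limiting probability at least $1-n/R$, each gate was last updated after the last updates of all the gates that it reads. Conditioned on any such update times, the current states have the same law as in the circuit. Hence the limit is within $2n\max|f|/R$ of the outcome.

The outcome is a multiple of $1/Q$, where $Q$ is the product of the denominators of $f$, of the probabilities at all gates and inputs, and of the probabilities of the wire choices. This number has polynomially many bits. Taking an integer $R>4nQ\max|f|$, we recover the outcome by rounding.
\end{proof}

\section{An Application to Language Design: Tests and Limits}
\label{sec:apps}

The algorithm of Theorem~\ref{thm:main}(3) comes with no time bound. We first give an efficient test for two important cases, and then show that the general case is much richer.

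\medskip\noindent
\textbf{An Efficient Test.} Fix a rule $r$, a position $j$, and a tuple $a$ of states for the other positions. For $g:S\to\Q$, let $(L_{r,j,a}\,g)(x)$ be the expected value of $g$ at the result of $r$ when position $j$ holds $x$. Call a subspace \emph{stable} if all these operators preserve it. Let $K_0$ be the least stable subspace that contains $f$. Let $K_{i+1}$ be the least stable subspace that contains $(L_{r,j,a}-L_{r,j,a'})K_i$ for all $r,j,a,a'$.

These spaces descend, and each determines the next, so they are constant from $i=|S|$ on. They can be computed in polynomial time from the tables of the rules. The condition $K_{|S|}=0$ is a relative of Schafer's notion of a genetic algebra~\cite{Schafer}, which Holgate~\cite{Holgate} used to linearize the dynamics of infinite populations.

\begin{theorem}
\label{thm:test}
If $K_{|S|}\neq0$, then $\ord(\Gamma,f)=\infty$. If $K_{|S|}=0$ and all rules are deterministic, with arities at most $k$ for some $k\ge1$, then $\ord(\Gamma,f)\le k^{|S|-1}$.
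\end{theorem}

\begin{proof}
In the first case $K_N\ne0$ for every $N$. So some product of operators and $N$ differences is nonzero on $f$. By telescoping, we may assume that $a$ and $a'$ differ in one position in each difference. Form a chain of gates, one for each factor, with fresh inputs at all positions off the chain. Its function has a nonzero mixed difference in $N$ distinct inputs, and hence has degree at least $N$.

In the second case, duplicate gates and inputs until a given circuit becomes a tree. Because the rules are deterministic, the original function is recovered by identifying inputs, so the degree has not decreased. Take a monomial of degree above $k^{|S|-1}$, and call the inputs in its support marked. Walk from the output to a marked input, always entering a subtree with the most marked inputs. Call a gate on this path a \emph{fork} if another of its subtrees has a marked input. The count drops only at forks, and by a factor of at most $k$, so there are at least $|S|$ forks.

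To compute the coefficient of the monomial, place at each input the signed measure that represents the appropriate $D_{i,s}$, and propagate these measures multilinearly. A subtree with a marked input yields a measure of total mass zero. Each gate on the path acts as an operator $\sum_aw(a)L_{r,j,a}$, and $\sum_aw(a)=0$ at a fork. Thus every gate on the path preserves each $K_i$, and a fork maps $K_i$ into $K_{i+1}$. The coefficient is therefore zero.
\end{proof}

The test is thus complete when all randomness lies in the initial states and in the choice of rules and neighbors. For other rules it can fail: it does not see delays, so it cannot separate $\sigma_{123}$ from $\sigma_{111}$. It is also complete for two states.

\begin{corollary}
Let $S=\{0,1\}$ and let $f$ be nonconstant. If, for every rule, the probability of returning $1$ is an affine function of the arguments, then the order is $1$. Otherwise it is infinite.
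\end{corollary}

\begin{proof}
With affine rules, every $F_C$ is affine by linearity of expectation. Otherwise the slope of some rule in some position $j$ differs between two tuples $a$ and $a'$. Then $L_{r,j,a}-L_{r,j,a'}$ maps nonconstant functions to nonconstant functions, so no $K_i$ vanishes.
\end{proof}

\medskip\noindent
\textbf{The Variety of Tractable Languages.} With two states, then, the affine rules contain every tractable rule set. With three states there is no such largest language.

\begin{corollary}
There are two rule sets on three states, each with polynomial-time prediction for every query, whose union has \#P-hard prediction for some query.
\end{corollary}

\begin{proof}
Take $\{\sigma_{123}\}$ and $\{\cp\}$, which have finite order by Example~\ref{ex:delay}. In the union, copy gates let the first two arguments of $\sigma_{123}$ read the same gate. The last construction of that example then gives infinite order for $f(x)=x^2$.
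\end{proof}

Moment equations can also close at extremely high orders.

\begin{theorem}
No primitive recursive function of the length of the description of $(S,\Gamma,f)$ bounds all finite values of $\ord(\Gamma,f)$.
\end{theorem}

\begin{proof}
We use a result of Mayr and Meyer~\cite{MM}: for Petri nets with finitely many reachable markings, the number of these markings, and hence the largest number of tokens in one, has no primitive recursive bound in the size of the net.

We may assume that the net starts with one token, on a place $p_0$, and that each transition $\tau$ consumes one token from each place in a nonempty set $A_\tau$. To arrange this, add a transition that creates the initial marking, and let each transition collect its tokens one at a time through fresh places. Transitions that consume nothing also produce nothing in a bounded net, and can be dropped. For a nonempty initial marking, the largest number of tokens is unchanged.

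Let a state assign a sign $x_p\in\{-1,1\}$ to every place $p$. Put $\chi_A(x)=\prod_{p\in A}x_p$ and $f(x)=x_{p_0}$. If $\tau$ produces tokens on $q_1,\dots,q_k$, its rule reads $x^1,\dots,x^k$ and returns a uniformly random state $x$ subject to
\[
\chi_{A_\tau}(x)=x^1_{q_1}\cdots x^k_{q_k}.
\]
The expected value of $\chi_A$ under this rule is $1$ for $A=\emptyset$, the displayed product for $A=A_\tau$, and $0$ otherwise. Let $\Gamma$ consist of $\cp$ and these rules, with unit delays. As in Theorem~\ref{thm:ct}, we may work with untimed circuits that have no copy gates. We show that the order equals the largest number of tokens.

Average out the gates of a circuit one at a time, each before the gates that it reads. At every stage the function is zero or a product $\prod_v\chi_{A_v}(x^v)$ over the remaining gates and inputs. Moreover, the multiset union of the sets $A_v$ is contained in a reachable marking. Indeed, averaging out a gate does nothing, gives zero, or fires its transition, after which equal signs may cancel in pairs. The degree is the number of nonempty $A_v$, so it is at most the largest number of tokens.

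Conversely, given a firing sequence, create a gate for each firing, the first being the output. The wire for a produced token leads to the firing that consumes it, or to a fresh input if there is none. Average out the gates in firing order. The result has one nonconstant factor, on its own input, for each token of the final marking. Its degree is the number of these tokens.
\end{proof}

\medskip\noindent
\textbf{The Role of the Assumptions.} Random choice of neighbors cannot be dropped from Theorem~\ref{thm:main}(2), unless the permanent is computable in polynomial time. The exclusive-or rule has infinite order. But if every follower has a single option, each state is the parity of an easily computed set of independent initial values, and its law is easy to find.

Sources can be dropped from the \#P-hardness statement when $\cp\in\Gamma$ and networks need not be plain. A fixed input becomes a follower that copies itself. A random input becomes a copy gate, deeper than all other gates, that chooses between two such followers with the required weights. Its readers reach it through chains of copy gates. All initial states are then deterministic.

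\section{Conclusions and Future Work}
\label{sec:conc}

For finite rule sets, on networks with random choice of neighbors and uncertain stubborn nodes, exact prediction is polynomial when the moment equations close and \#P-hard when they do not. The criterion is decidable. This determines, for this probabilistic semantics, how far the expressiveness sought in~\cite{SSC} can be taken.

Several questions remain open. We do not know the complexity of deciding closure for rules that are not deterministic. It would be useful to extend the classification to rules of unbounded arity, to rules that update several nodes at once, and to networks without random choice of neighbors, where other tractable cases appear. Approximating long-run outcomes is a separate problem, which simulation does not settle.

\end{document}
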